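# Minimax error of Nyström quadrature for every spectrum and every unitarily invariant norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a trace-class integral operator with a symmetric positive-semidefinite kernel can be approximated, on the associated reproducing kernel Hilbert space, by replacing its measure with a non-negative measure supported by $n$ points. For every summable sequence of eigenvalue bounds and every unitarily invariant norm, the worst case over kernels and measures is given by one variational formula, up to universal constant factors in the error and in $n$. In operator norm, this yields a closed formula for the number of points required, which interpolates between the theorems of Batson–Spielman–Srivastava and of Carathéodory. For polynomially decaying eigenvalue bounds, we obtain the exact order in every Schatten norm, and we show that minimisers of the conic squared-kernel discrepancy can be polynomially suboptimal for kernel approximation. The upper bounds are existence results.

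## 1. Introduction

Replacing an integral by a weighted sum over $n$ points reduces the diagonalisation of an integral operator to that of an $n\times n$ matrix. For unconstrained approximations of rank $n$, the Eckart–Young–Mirsky theorem expresses the best possible error through the eigenvalues, in every unitarily invariant norm. Our aim is to find the worst-case counterpart of this theorem for approximations produced by a quadrature.

### 1.1. Context

Let $T_\mu$ be the operator defined by a symmetric positive-semidefinite (SPSD) kernel $K$ and a measure $\mu$, acting on the reproducing kernel Hilbert space (RKHS) of $K$. The squared-kernel discrepancy (SKD) between $\mu$ and an approximate measure $\nu$ is $\|T_\mu-T_\nu\|_{\rm HS}^2$; see [2]. In [1], its rescaling-invariant version, the conic SKD, is shown to control the accuracy of the approximate eigenpairs and of the approximate kernel. Sequential procedures for reducing it are developed in [1, 3]. This raises the question of how small $T_\mu-T_\nu$ can be made with $n$ points.

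Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $T_\mu$, and by $\tau$ their sum. Three general bounds are classical.

- Random sampling gives Hilbert–Schmidt error $\tau/\sqrt n$ [4].
- In operator norm, $O(\lambda_1\tau/\varepsilon^2)$ points give error $\varepsilon\le\lambda_1$. This is the extension by Cohen, Nelson and Woodruff [6] of the theorem of Batson, Spielman and Srivastava [5].
- In rank $D$, Carathéodory's theorem gives zero error with $D(D+1)/2$ points.

The first two bounds are of order $n^{-1/2}$ however fast the eigenvalues decay. For $\lambda_j=j^{-\alpha}$, applying the third to the leading eigendirections gives $n^{-(\alpha-1)/4}$.

Sharp spectral bounds are known for recovering or integrating functions of an RKHS [7, 8], and recently also for integration with positive weights [9]. Applied to $K^2$, they bound the SKD through the spectrum associated with $K^2$, which is not determined by that of $T_\mu$.

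### 1.2. Contribution and organisation of the paper

Section 2 fixes the framework. Section 3 states the main result, Theorem 3.2, which gives the minimax error with constants depending neither on the spectrum nor on the norm. No regularity is assumed of the kernel, the eigenfunctions or the eigenvalue decay.

Section 4 presents the two mechanisms behind this result: the simultaneous sparsification of many overlapping blocks of an operator, and the construction of configurations that resist sparsification.

Section 5 evaluates the formula in operator norm and for polynomial decay, and then examines the kernel approximations induced by conic-SKD minimisers. Section 6 concludes, and the proofs are in Appendix A.

## 2. Theoretical framework and notations

### 2.1. Integral operators

Let $K$ be an SPSD kernel on a measurable space, with a separable RKHS $\mathcal H$ of measurable functions. We write $k_x=K(x,\cdot)$ and $(u\otimes v)h=(v|h)u$. For a measure $\mu$ with $\int K(x,x)\,d\mu(x)<\infty$, the operator
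$$T_\mu=\int k_x\otimes k_x\,d\mu(x)$$
is positive and trace class on $\mathcal H$.

Let $\{e_j\}$ be $\mathcal H$-orthonormal eigenfunctions for its positive eigenvalues $\lambda_j(T_\mu)$, in non-increasing order. Beyond the rank, we set $e_j=0$ and $\lambda_j(T_\mu)=0$. For $\mu$-almost every $x$ we have $k_x=\sum_je_j(x)e_j$, and we then identify $k_x$ with $(e_j(x))_j\in\ell^2$.

Conversely, any finite family of Euclidean vectors $y_x$ defines a kernel $K(x,x')=(y_x|y_{x'})$. For this kernel, $T_\nu$ identifies with $\sum_x\nu(\{x\})\,y_x\otimes y_x$. For such families, $\mu$ is always the counting measure.

### 2.2. Unitarily invariant norms

Let $\Phi$ be a norm on $\ell^1$, invariant under permutations and sign changes, with $\|\cdot\|_\infty\le\Phi\le\|\cdot\|_1$. Finite sequences are padded with zeros, and $\mathbf 1_n$ consists of $n$ ones. For a trace-class operator $E$ with singular values $s_1(E)\ge s_2(E)\ge\cdots$, we set $\|E\|_\Phi=\Phi(s(E))$. The operator norm is denoted by $\|E\|$. We use the following standard facts [10].

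**{N.1}** If the partial sums of the decreasing rearrangement of $|x|$ are at most those of $|y|$, then $\Phi(x)\le\Phi(y)$.

**{N.2}** Repeating each entry of a sequence $L$ times multiplies $\Phi$ by at most $L$.

**{N.3}** We have $\|E\|_\Phi\ge\Phi(\operatorname{diag}E)$. If $F$ has rank at most $n$, then $\|E-F\|_\Phi\ge\Phi\big((s_j(E))_{j>n}\big)$.

*Remark 2.1.* If $T_\nu\psi=\vartheta\psi$, then the residual $T_\mu\psi-\vartheta\psi$ equals $(T_\mu-T_\nu)\psi$. The operator norm thus bounds the residual of each normalised approximate eigenpair, while the SKD bounds the sum of their squares. ⊲

### 2.3. Minimax error

Let $\lambda=(\lambda_j)_{j\ge1}$ be non-negative, non-increasing and summable, with $\lambda_1>0$. We denote by $\mathcal P(\lambda)$ the class of all pairs $(K,\mu)$ such that $\lambda_j(T_\mu)\le\lambda_j$ for all $j$. Let $\mathcal M_n$ be the set of non-negative combinations of at most $n$ Dirac measures. We define
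$$\mathsf E_n^\Phi(\lambda)=\sup_{(K,\mu)\in\mathcal P(\lambda)}\ \inf_{\nu\in\mathcal M_n}\|T_\mu-T_\nu\|_\Phi,\qquad \bar\lambda_n=\frac1n\sum_{j>n}\lambda_j .$$
Since $\mathcal M_n$ is a cone, for $\Phi=\|\cdot\|_2$ the square of $\mathsf E_n^\Phi(\lambda)$ is the worst-case minimal conic SKD.

## 3. Characterisation of the minimax error

**DEFINITION 3.1.** An *allocation of budget $n$* is a non-negative, non-increasing sequence $d$ with $\sum_jd_j\le n$, such that $d_j>0$ whenever $\lambda_j>0$. Its *error profile* $r(d)$ has the $n$ entries
$$r_i(d)=\bar\lambda_n+\sup\Big\{\sqrt{\lambda_i\lambda_j/d_j}\ \Big|\ j\ge i,\ d_j<i,\ \lambda_j>0\Big\},\qquad1\le i\le n,$$
with $\sup\emptyset=0$. We set
$$\mathsf A_n^\Phi(\lambda)=\min\Big\{\Phi(\lambda),\ \inf_d\Phi\big(r(d)\big)\Big\},$$
the infimum being over the allocations of budget $n$ with finite profile.

Informally, the $j$-th column of $T_\mu$ in its eigenbasis receives $d_j$ points. Its first $\lfloor d_j\rfloor$ entries are integrated exactly, and the others incur a Monte Carlo-type error. The term $\Phi(\lambda)$ corresponds to $\nu=0$.

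**THEOREM 3.2.** *There exist a universal constant $c\in(0,1)$ and a universal integer $C$ such that, for all $\lambda$, all $\Phi$ and all $n\ge1$,*
$$\mathsf E_{Cn}^\Phi(\lambda)\le40\,\mathsf A_n^\Phi(\lambda)\qquad\text{and}\qquad\mathsf E_n^\Phi(\lambda)\ge c\,\mathsf A_{Cn}^\Phi(\lambda).$$
*The lower bound remains valid if the approximate measures may have signed weights.*

*Remark 3.3.* For $\tau=\sum_j\lambda_j$, the allocation $d_j=n\lambda_j/\tau$ gives $r_i(d)\le\tau/n+\sqrt{\lambda_i\tau/n}$. This particular case already extends the first two bounds of Section 1.1 to all unitarily invariant norms, with no logarithmic loss. ⊲

*Remark 3.4.* Let $n\ge2$ and $k=\lfloor\sqrt n\rfloor+1$. Every allocation satisfies $d_k\le n/k<k$, so that $\mathsf A_n^\Phi(\lambda)\ge\lambda_k/\sqrt k$. For a geometric sequence $\lambda$, the minimax error therefore decays at best exponentially in $\sqrt n$, whatever the norm. ⊲

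## 4. Sparsification and its obstructions

### 4.1. Simultaneous sparsification

The upper bound requires operator-norm control of many blocks of rows, which share most of their columns. The next result charges the columns only once.

**THEOREM 4.1.** *Let $z_1,\dots,z_N\in\ell^2$. For $w\in\mathbb R^N$, set $V_w=\sum_kw_k\,z_k\otimes z_k$, and assume that $V=V_{\mathbf 1_N}\preceq2I$. Consider a finite non-empty family of non-zero orthogonal projections $P_l$ and non-zero bounded operators $W_l$. Let the reals $f_k$ and the integer $m$ satisfy*
$$f_k\ge\max\Big\{\|z_k\|^2,\ \max_l\|W_lz_k\|^2\Big\},\qquad\sum_kf_k\le m,\qquad\sum_l\operatorname{rank}(P_l)\|W_l\|^2\le m.$$
*Fix at most $m$ linear forms on $\mathbb R^N$. Then there exists $w\ge0$, with at most $2^{22}m$ non-zero entries, such that:*

*(i) the forms take the same values at $w$ and at $\mathbf 1_N$;*

*(ii) $V_w\preceq4I$ and $\operatorname{tr}V_w\le m$;*

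*(iii) $\|P_l(V_w-V)W_l^*\|\le1$ for all $l$.*

*Remark 4.2.* The resolvent barrier used in the proof originates in [5]. Sparsification by repeated partial colouring is due to Reis and Rothvoss [11]; see [12] for versions with exact linear constraints. We produce the partial colourings by Friedland's method [13], which minimises a barrier minus a quadratic penalty and bounds a trace norm at the minimiser. The new step is to place the barrier on the Gram matrices of the rectangular blocks. This is what allows a maximum over $l$, instead of a sum, in the condition on $f_k$. The proof also conserves $\sum_kw_kf_k$, which is an affine restriction in the sense of [1]. ⊲

### 4.2. Configurations resisting sparsification

The first obstruction comes from the tail of the spectrum.

**LEMMA 4.3.** *We have $\mathsf E_n^\Phi(\lambda)\ge\frac16\min\{\Phi(\lambda),\ \bar\lambda_n\Phi(\mathbf 1_n)\}$, even if signed weights are allowed.*

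The second comes from bipartite graphs.

**LEMMA 4.4.** *There is a universal $c_1\in(0,1)$ with the following property. Let $k\ge1$ be an integer, let $0<\rho\le\ell$, and let $g_1,\dots,g_L\in[0,1]$ have sum $G\ge8$, with $kg_j\le2G$ for all $j$. Then there is a finite family of vectors $y_x\in\mathbb R^k\oplus\mathbb R^L$, each with at most one non-zero coordinate in each summand, such that:*

*(i) the diagonal of $\sum_xy_x\otimes y_x$ is at most $\ell$ on $\mathbb R^k$, and at most $kg_j\rho^2/\ell$ at the $j$-th coordinate of $\mathbb R^L$;*

*(ii) if at most $c_1kG$ of the reals $w_x$ are non-zero, then the matrix formed by the first $k$ rows of $\sum_x(1-w_x)\,y_x\otimes y_x$ has at least $c_1k$ singular values not smaller than $c_1\rho$.*

To prove Theorem 3.2, we superpose such families for $k=1,2,4,\dots$. A minimax argument decides how the eigenvalues are shared between them.

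## 5. Consequences

### 5.1. Operator norm

For $\varepsilon>0$, we introduce
$$N(\varepsilon)=\sum_{j\ge1}\ \max_{1\le i\le j}\ \min\Big\{i,\ \frac{\lambda_i\lambda_j}{\varepsilon^2}\Big\}.$$

**COROLLARY 5.1.** *Let $\Phi=\|\cdot\|_\infty$ and $0<\varepsilon\le c\lambda_1/2$. The least $n\ge1$ such that $\mathsf E_n^\Phi(\lambda)\le\varepsilon$ lies between two positive universal multiples of $N(\varepsilon)$.*

Keeping only the second term of the minimum gives $\lambda_1\tau/\varepsilon^2$, the bound of [6]. In rank $D$, keeping only the first gives Carathéodory's bound $D(D+1)/2$.

### 5.2. Polynomial decay

**COROLLARY 5.2.** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $\Phi=\|\cdot\|_q$ with $1\le q\le\infty$. For $n\ge2$, and with constants depending only on $\alpha$ and $q$,*
$$\mathsf E_n^\Phi(\lambda)\asymp\begin{cases}n^{-\alpha/2}&\text{if }q>2,\\ n^{-\alpha/2}(\log n)^{(\alpha+1)/2}&\text{if }q=2,\\ n^{-\alpha/2+1/(2q)-1/4}&\text{if }q<2\text{ and }\alpha>\frac1q+\frac12,\\ n^{-1/2}(\log n)^{\alpha}&\text{if }\alpha=\frac1q+\frac12,\\ n^{1/q-\alpha}&\text{if }\alpha<\frac1q+\frac12.\end{cases}$$

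Spectral truncation has error of order $n^{1/q-\alpha}$. In the worst case, quadrature thus matches it exactly when $\alpha<\frac1q+\frac12$. This means $\alpha<3/2$ for the trace norm, and it never happens for the SKD.

### 5.3. Conic SKD and kernel approximation

For $\nu\in\mathcal M_n$, let $K_\nu$ be the reproducing kernel of the span of the $k_x$, with $x$ in the support of $\nu$. Let $Q$ be the projection onto the orthogonal complement of this span. Since $QT_\nu Q=0$,
$$\|K-K_\nu\|_{L^2(\mu\otimes\mu)}^2=\|QT_\mu Q\|_{\rm HS}^2\tag{5.1}$$
is at most the conic SKD; this is inequality (4.1) of [1]. For $\lambda_j=j^{-\alpha}$, Corollary 5.2 therefore bounds (5.1) by $O(n^{-\alpha}(\log n)^{\alpha+1})$ at every $n$-point conic-SKD minimiser. The exponent $\alpha$ cannot be improved.

**THEOREM 5.3.** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$. There is $c_\alpha>0$ such that, for every large $n$, some pair $(K,\mu)\in\mathcal P(\lambda)$ on a finite set has the following property: every minimiser $\nu$ of the conic SKD in $\mathcal M_n$ satisfies $\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\ge c_\alpha n^{-\alpha}$.*

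*Remark 5.4.* By [7], one can always choose $n$ points with $\|QT_\mu Q\|=O(n^{-\alpha})$. The $j$-th eigenvalue of $QT_\mu Q$ is also at most $j^{-\alpha}$, so that (5.1) is then $O(n^{1-2\alpha})$. Exact minimisation of the conic SKD can thus lose a factor of order $n^{\alpha-1}$. ⊲

## 6. Conclusion

Up to universal constants in the error and in the number of points, the worst-case accuracy of Nyström quadrature is governed by the allocation problem of Definition 3.1. Signed weights bring no gain at this level of precision. Particular kernels may of course be much easier than the worst case.

Our constants are large, and the upper bound uses global minimisers of a non-convex function. It remains to find an inexpensive sequential procedure, in the spirit of [1], which attains these bounds.

## Appendix A. Proofs and technical results

**LEMMA A.1.** *Let $\sum_{k=1}^Nz_k\otimes z_k\preceq I$, and consider a finite non-empty family of non-zero orthogonal projections $P_l$ and non-zero bounded operators $W_l$. Assume that*
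$$\sum_l\operatorname{rank}(P_l)\|W_l\|^2\le t\qquad\text{and}\qquad\sum_k\max_l\|W_lz_k\|^2\le t.$$
*Every subspace $\mathcal V\subset\mathbb R^N$ of codimension at most $N/4$ then contains some $\xi\in[-1,1]^N$, with at least $N/4$ coordinates equal to $-1$, such that the operators $X_l(\xi)=\sum_k\xi_k\,P_lz_k\otimes W_lz_k$ all have norm at most $32\sqrt{t/N}$.*

*Proof.* Set $\omega_l=\|W_l\|^2$, $u_{lk}=P_lz_k$, $v_{lk}=W_lz_k$, $\kappa=324t/N^2$ and $\eta=324\kappa$. For $\xi\in\mathcal V\cap[-1,1]^N$ and $\theta>\max_l\|X_l(\xi)\|^2$, define
$$\Psi(\xi,\theta)=\theta+\eta\sum_l\omega_l\operatorname{tr}R_l-\kappa\|\xi\|_2^2,\qquad R_l=(\theta I-X_lX_l^*)^{-1},$$
where $R_l$ acts on the range of $P_l$. This function tends to infinity at both ends of the range of $\theta$, so that it has a minimiser $(\xi,\theta)$.

Comparison with the point $(0,\sqrt{\eta t})$ gives
$$\theta\le2\sqrt{\eta t}+\kappa N=972\,t/N,$$
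which proves the norm bound. Stationarity in $\theta$, followed by the Cauchy–Schwarz inequality, gives
$$\eta\sum_l\omega_l\operatorname{tr}R_l^2=1,\qquad\sum_l\omega_l\operatorname{tr}R_l\le\sqrt{t/\eta}=N/324.\tag{A.1}$$

Let $\mathcal V_0$ consist of the $\zeta\in\mathcal V$ that vanish wherever $|\xi_k|=1$. For $\zeta\in\mathbb R^N$, write $\Delta_l=X_l(\zeta)$ and $Z_l=\Delta_lX_l^*+X_l\Delta_l^*$. The coefficient of $s^2$ in $\operatorname{tr}R_l$ along $\xi+s\zeta$ is
$$\|R_l\Delta_l\|_{\rm HS}^2+\|R_lZ_lR_l^{1/2}\|_{\rm HS}^2 .$$
By second-order optimality, the linear map
$$\mathcal L\zeta=\big(\sqrt{\eta\omega_l}\,R_l\Delta_l,\ \sqrt{\eta\omega_l}\,R_lZ_lR_l^{1/2}\big)_l$$
therefore satisfies $\|\mathcal L\zeta\|\ge\sqrt\kappa\,\|\zeta\|_2$ on $\mathcal V_0$. Its trace norm is thus at least $\sqrt\kappa\dim\mathcal V_0$.

This trace norm is at most the sum of the norms of the $N$ columns of $\mathcal L$. The $k$-th column has norm at most
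$$\Big(\sum_l\eta\omega_l\|R_lu_{lk}\|^2\Big)^{1/2}\max_l\|v_{lk}\|+\sum_l\sqrt{\eta\omega_l}\Big(\|R_lu_{lk}\|\,\|R_l^{1/2}X_lv_{lk}\|+\|R_lX_lv_{lk}\|\,\|R_l^{1/2}u_{lk}\|\Big).$$
We have $\sum_ku_{lk}\otimes u_{lk}\preceq I$ and $\sum_kX_lv_{lk}\otimes X_lv_{lk}\preceq\omega_l\theta I$. By the Cauchy–Schwarz inequality and (A.1), the sum over $k$ is at most
$$\sqrt t+2\sqrt\theta\sum_l\sqrt{\eta\omega_l\operatorname{tr}R_l^2}\sqrt{\omega_l\operatorname{tr}R_l}\le\sqrt t+2\sqrt{\theta N/324}\le(1+2\sqrt3)\sqrt t.$$
Since $\sqrt\kappa=18\sqrt t/N$, we obtain $\dim\mathcal V_0\le N/4$. At most $N/2$ coordinates of $\xi$ therefore lie in $(-1,1)$, and either $\xi$ or $-\xi$ has the required properties. □

*Proof of Theorem 4.1.* We start from $w=\mathbf 1_N$. Suppose that $w\ge0$ has $N'>2^{22}m$ non-zero entries, with $V_w\preceq4I$ and $\sum_kw_kf_k\le m$. Let $P$ be the spectral projection of $V_w$ on $(1/2,\infty)$. Its rank is at most $2m$. If $P\ne0$, we add the pair $(P,I)$ to the family for the current step.

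We apply Lemma A.1 to the $N'$ vectors $\frac12\sqrt{w_k}z_k$ with $w_k>0$, and with $t=3m$. We require $(w_k\xi_k)_k$ to be annihilated by the given forms and to be orthogonal to $(f_k)_k$. These are at most $m+1\le N'/4$ conditions.

The update $w'_k=w_k(1+\xi_k)$ removes at least a quarter of the support, and conserves the forms and $\sum_kw_kf_k$. With $\Delta=V_{w'}-V_w$ and $\epsilon=128\sqrt{3m/N'}$, we have
$$\|P_l\Delta W_l^*\|\le\epsilon\quad\text{for all }l,\qquad\|P\Delta\|\le\epsilon.$$
For $Q=I-P$, we have $QV_{w'}Q\preceq2QV_wQ\preceq I$ and
$$V_{w'}=PV_wP+QV_{w'}Q+P\Delta+Q\Delta P.$$
Hence $\|V_{w'}\|\le\max\{\|V_w\|,1\}+2\epsilon$.

The successive values of $\epsilon$ sum to at most $128\sqrt3\cdot2^{-11}/(1-\sqrt3/2)<1$. The bound $V_w\preceq4I$ thus persists until at most $2^{22}m$ entries remain, and (i)–(iii) follow. □

*Proof of Theorem 3.2, upper bound.* The measure $\nu=0$ has error at most $\Phi(\lambda)$. Fix $(K,\mu)\in\mathcal P(\lambda)$ and an allocation $d$ of budget $n$ with finite profile $r$. We only consider indices $j$ with $\lambda_j>0$.

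Since $d_j\le n/j<1$ for $j>n$, taking $j=n+1$ in Definition 3.1 shows that
$$h:=\max\{\lambda_{n+1},\bar\lambda_n\}\le r_i\qquad(1\le i\le n).\tag{A.2}$$

*Step 1: rescaling.* The levels $I_a=\{j\mid4^{-a-1}<\lambda_j\le4^{-a}\}$, $a\in\mathbb Z$, are finite intervals. Let $j^*$ be the last index of the level containing $j$, and set $\delta_j=d_{j^*}\le d_j$. The sequence $\delta$ is non-increasing and constant on each level.

Set $\gamma_j=1$ for $j\le n$, and $\gamma_j=\max\{\delta_j,\lambda_j/h\}\le1$ for $j>n$. Define
$$z(x)=\Big(\sqrt{\gamma_j/\lambda_j}\,e_j(x)\Big)_j,\qquad f(x)=\sum_j\max\{\gamma_j,\delta_j\}\,e_j(x)^2/\lambda_j.$$
Then $\int f\,d\mu\le3n$ and $V_\mu:=\int z\otimes z\,d\mu\preceq I$. Also $k_x=\Gamma z(x)$ almost everywhere, where $\Gamma=\operatorname{diag}(\sqrt{\lambda_j/\gamma_j})$ is bounded.

*Step 2: discretisation.* By Richter's theorem [14], the integrals of finitely many integrable functions can be matched by a finitely supported non-negative measure, carried by any given set of full measure. We apply it to $f$, $\|z\|^2$ and the products $z_iz_j$ with $i,j\le J$, and denote the result by $\mu'$.

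For a positive operator $V$ and an orthogonal projection $\Pi$, the trace norm of $V-\Pi V\Pi$ is at most $2\big(\operatorname{tr}V\cdot\operatorname{tr}((I-\Pi)V)\big)^{1/2}$. Hence $V_{\mu'}\to V_\mu$ and $T_{\mu'}\to T_\mu$ in trace norm as $J\to\infty$. It thus suffices to approximate $T_{\mu'}$, assuming that $V_{\mu'}\preceq2I$.

*Step 3: sparsification.* For each level meeting $[1,n]$, let $P_a$ be the coordinate projection onto $I'_a=I_a\cap[1,n]$. Let $W_a$ be diagonal, with entries $\sqrt{\delta_j/\gamma_j}$ for $j\ge\min I_a$, and zero otherwise. We have $\|z\|^2\le f$, $\|W_az\|^2\le f$ and
$$\sum_a|I_a'|\,\|W_a\|^2\le\sum_{i\le n}\max\{1,\delta_i\}\le2n.$$

We apply Theorem 4.1 with $m=3n$, absorbing the weights of $\mu'$ into the vectors $z(x)$ and the values $f(x)$. As linear forms, we take the entries $(i,j)$ with $i\le\delta_j$; there are at most $n$ of them. We obtain $\nu$, supported by at most $3\cdot2^{22}n$ points, such that $E=T_{\mu'}-T_\nu$ satisfies
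$$E_{ij}=0\ \text{ if }i\le\delta_j,\qquad\Big\|\Big(\lambda_i^{-1/2}E_{ij}\sqrt{\delta_j/\lambda_j}\Big)_{i\in I'_a,\ j\ge\min I_a}\Big\|\le1\ \text{ for all }a.\tag{A.3}$$

*Step 4: singular values.* We split the entries of $E$ as $E=U+\tilde U^*+E_0$, where:

- $U$ keeps, for each $a$, the entries with $i\in I'_a$ and $j\ge\min I_a$;
- $\tilde U$ keeps, for each $a$, those with $i\in I'_a$ and $j>\max I'_a$;
- $E_0$ keeps those with $i,j>n$.

Since $\lambda_j/\gamma_j\le h$ for $j>n$, the operator $E_0$ is a difference of two positive operators, each with norm at most $4h$ and trace at most $3nh$. By {N.1} and (A.2), $\|E_0\|_\Phi\le8h\Phi(\mathbf 1_n)\le8\Phi(r)$.

We now group the columns into the sets $J_b=\{j\mid4^{-b-1}<\lambda_j/\delta_j\le4^{-b}\}$, $b\in\mathbb Z$. Let $U_{ab}$ be the block of $U$ on $I'_a\times J_b$. By (A.3), $\|U_{ab}\|\le2^{-a-b}$. For a fixed integer $p$, the blocks with $a+b=p$ have disjoint rows and disjoint columns. Their sum $U^{(p)}$ therefore has norm at most $2^{-p}$.

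If the entry $(i,j)$ of $U^{(p)}$ is non-zero, then $d_{j^*}=\delta_j<i\le j^*$, so that
$$r_i^2\ge\frac{\lambda_i\lambda_{j^*}}{d_{j^*}}>\frac{\lambda_i\lambda_j}{4\delta_j}>4^{-p-3}.$$
Let $r_k^*$ be the $k$-th largest entry of $r$. The terms $U^{(p)}$ with $2^{-p}\ge8r_k^*$ are all supported by the rows where $r_i>r_k^*$, and there are fewer than $k$ such rows. The norms of the other terms sum to at most $16r_k^*$. Thus $s_k(U)\le16r_k^*$ for $k\le n$.

As $U$ has rank at most $n$, we get $\|U\|_\Phi\le16\Phi(r)$. The same argument applies to $\tilde U$, whose blocks are obtained from those of $U$ by deleting columns. Hence $\|E\|_\Phi\le40\Phi(r)$. □

*Proof of Lemma 4.3.* Set $H=\bar\lambda_n\Phi(\mathbf 1_n)$. For a sequence $0\le\beta\le\lambda$, consider $K(x,x')=\sum_j\beta_jx_jx'_j$ on $\{-1,1\}^{\mathbb N}$, with the uniform probability measure. Then $T_\mu=\operatorname{diag}\beta$.

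If $\Phi((\lambda_j)_{j>n})\ge H/3$, we take $\beta=\lambda$ and conclude by {N.3}. Otherwise, we multiply the first $n$ entries of $\lambda$ by a common factor in $[0,1]$, so as to obtain $\Phi(\beta)=\min\{\Phi(\lambda),H/3\}$.

If $\nu$ has at most $n$ atoms and total mass $w$, then $T_\nu$ has diagonal $w\beta$. For $w\le1/2$, the error is at least $\Phi(\beta)/2$, by {N.3}. For $w>1/2$, the operator $T_\nu$ has rank at most $n$ and trace at least $n\bar\lambda_n/2$. Then {N.1} gives $\|T_\nu\|_\Phi\ge H/2$, and the error is at least $H/2-\Phi(\beta)\ge\Phi(\beta)/2$. □

The next lemma follows the counting argument of [16].

**LEMMA A.2.** *There is a universal $c_0\in(0,1)$ such that, for all integers $1\le k\le32D$, some $S\in\{-1,1\}^{k\times D}$ has the following property. Every real matrix differing from $S$ in at most $c_0kD$ entries has at least $c_0k$ singular values not smaller than $c_0\sqrt D$.*

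*Proof.* Set $p=kD$ and $s=\lfloor c_0k\rfloor$, with $c_0\le1/33$. Suppose that a matrix $Y$ violates the property for $S$. Truncating its singular value decomposition gives $Y_0$, of rank at most $s$, with $\|Y-Y_0\|_{\rm HS}^2\le c_0^2p$. Hence $S_{ij}(Y_0)_{ij}>0$ for all but at most $2c_0p$ entries. This is impossible if $s=0$. If $s\ge1$, a small perturbation of the factors of $Y_0$ allows us to assume that it has no zero entry.

Warren's theorem [15] states that $p$ real polynomials of degree at most two in $v\le p$ variables take at most $(8ep/v)^v$ sign patterns without zeros. Here $v=s(k+D)\le33c_0p$. The number of matrices $S$ that fail is therefore at most
$$\Big(\frac{8e}{33c_0}\Big)^{33c_0p}\Big(\frac e{2c_0}\Big)^{2c_0p},$$
the second factor bounding the size of a Hamming ball. This is less than $2^p$ for a small enough $c_0$. □

*Proof of Lemma 4.4.* Let $u_i$ and $v_j$ be the coordinate vectors of the two summands, and set $c_1=c_0/32$.

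*Case 1: the $g_j$ with $kg_j<1$ sum to at least $G/2$.* Set $\gamma_j=kg_j$. From these indices we can greedily form $k$ disjoint groups, on each of which $\sum\gamma_j\in[G/4,G/2]$. For $j$ in the $i$-th group, we take the vector
$$\sqrt{\gamma_j}\,\big(\sqrt{\ell/G}\,u_i+\rho\,\ell^{-1/2}v_j\big).$$
Then (i) holds.

With $\zeta_j=\gamma_j(1-w_j)$, the $i$-th row of the error has diagonal entry $(\ell/G)\sum_j\zeta_j$ and off-diagonal entries $\zeta_j\rho/\sqrt G$, where $j$ runs over the $i$-th group. These $k$ rows have disjoint supports, so that their norms are the singular values.

In at least $k/2$ groups, the set $F$ of indices with $w_j\ne0$ has at most $G/16$ elements. For such a group, $\sum_{j\notin F}\zeta_j\ge3G/16$. If $\sum_F|\zeta_j|\le G/16$, the diagonal entry is at least $\ell/8\ge\rho/8$. Otherwise $\sum_F\zeta_j^2\ge G/16$, and the row has norm at least $\rho/4$. This proves (ii).

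*Case 2: the other $g_j$ sum to at least $G/2$.* Reorder the indices so that $q_j=\lfloor kg_j\rfloor$ is non-increasing, and pad this sequence with zeros. Then $\sum_jq_j\ge kG/4$ and $q_j\le\min\{k,2G\}$. For $D=\lfloor G/8\rfloor\ge G/16$, we have
$$D\sum_{s\ge1}q_{sD}\ge kG/4-kD\ge kD.$$
We can thus split the $k$ rows into groups of sizes $k_s\le q_{sD}\le32D$.

For each non-empty group, let $S$ be a $k_s\times D$ matrix given by Lemma A.2. For $i$ in the $s$-th group and $(s-1)D<j\le sD$, we take the vector
$$\sqrt{\ell/G}\,u_i+S_{ij}\,\rho\,\ell^{-1/2}v_j.$$
Again (i) holds. The $k\times L$ block of the error is the direct sum of the matrices $(\rho/\sqrt G)\big(S_{ij}(1-w_{ij})\big)$, padded with zero columns.

Since $c_1kG\le c_0kD/2$, the groups with at most $c_0k_sD$ non-zero weights contain at least $k/2$ rows. They provide at least $c_0k/2$ singular values not smaller than $c_0\rho/4$, which proves (ii). □

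*Proof of Theorem 3.2, lower bound.* Signed weights are allowed throughout, and $\mathsf E$ denotes the corresponding minimax error with $n$ points. We set $h=\bar\lambda_n$ and $M=4(24+1/c_1)n$, and we fix a universal integer $C\ge\max\{200M/n,\ 3\cdot2^{22}\}$.

*Step 1: a convex problem.* For $a\ge0$, set $p_a=3\cdot2^a-2$ and $\ell_a=\lambda_{p_a}$. Let $A$ be the largest integer with $p_A\le2n$, so that $\sum_{a\le A}2^a\le3n$. Choose $B\ge0$ so large that $J=p_{B+2}$ satisfies
$$\lambda_1\sum_j\min\{\lambda_j,\lambda_J\}\le h^2.$$
If $h=0$, this holds as soon as $J>n$, and it means that $\lambda_J=0$.

All pairs $(a,b)$ below satisfy $0\le a\le A$, $0\le b\le B$, $a\le b+1$ and $\ell_{b+1}>0$. For $\rho=(\rho_0,\dots,\rho_A)$, let $\phi(\rho)$ be the value of $\Phi$ at the sequence in which $\rho_a$ is repeated $2^a$ times. Fix $\varepsilon>0$. On the compact convex set
$$\mathcal C=\Big\{(\rho,\delta)\in\mathbb R_+^{A+1}\times\mathbb R_+^{B+1}\ \Big|\ \phi(\rho)\le\varepsilon,\ \sum_b2^b\delta_b\le M\Big\},$$
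we define
$$x_{ab}=\Big(\frac{\rho_a^2\delta_b}{\ell_a\ell_{b+1}}\Big)^{1/3}+\frac{\rho_a}{\ell_a},\qquad\mathcal F=\sum_{(a,b)}2^{a+b}(1-x_{ab})_+.$$
Each $x_{ab}$ is continuous and concave.

*Step 2: if $\mathcal F<M$ at some point of $\mathcal C$, there is a good allocation.* At this point, call a pair *bad* if $x_{ab}<1/2$. Then $\sum_{\rm bad}2^{a+b}\le2M$. A pair that is not bad satisfies
$$\rho_a\ge\ell_a/4\qquad\text{or}\qquad\ell_a\ell_{b+1}\le64\rho_a^2\delta_b.\tag{A.4}$$
Set $\delta'_b=\delta_b+\sum_{a:(a,b)\text{ bad}}p_{a+1}$, so that $\sum_b2^b\delta'_b\le13M$. Define
$$d_j=\sum_{b:\ j<p_{b+2}}\delta'_b+3\cdot\mathbb 1_{j\le3}+\min\Big\{1,\frac{\lambda_j}h\Big\}+\frac{\lambda_1\min\{\lambda_j,\lambda_J\}}{h^2}.$$
If $h=0$, the last two terms are replaced by $\mathbb 1_{j\le n}$. This sequence is non-increasing, with sum at most $156M+9+2n+1\le200M$. It is thus an allocation of budget $Cn$.

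Let $d_j<i\le j$ with $\lambda_j>0$, and let $p_a\le i<p_{a+1}$. Setting $\rho_a=0$ for $a>A$, we claim that $\lambda_i\lambda_j/d_j\le(8\rho_a+h)^2$. Notice first that $j\ge4$.

- If $j\ge J$, the last term of $d_j$ gives the claim.
- We always have $\lambda_i\lambda_j/d_j\le\max\{\lambda_i,h\}^2$. This gives the claim if $\rho_a\ge\ell_a/4$. It also does if $a>A$, since then $\lambda_i\le\lambda_{2n}\le h$.
- In the remaining case, $p_{b+1}\le j<p_{b+2}$ for one of our pairs $(a,b)$. This pair is not bad, since otherwise $d_j\ge p_{a+1}>i$. The claim follows from (A.4).

As $\bar\lambda_{Cn}\le h$, we obtain $r_i(d)\le8\rho_a+2h$. Each $\rho_a$ occurs for $3\cdot2^a$ indices $i$, so that {N.2} gives
$$\Phi(r(d))\le24\varepsilon+2Ch\,\Phi(\mathbf 1_n).\tag{A.5}$$

*Step 3: if $\mathcal F\ge M$ on $\mathcal C$, there is a hard configuration.* The function $\sum2^{a+b}g_{ab}(1-x_{ab})$ is convex on $\mathcal C$ and linear in the variables $g_{ab}\in[0,1]$. Its maximum over $g$ is $\mathcal F$. By the minimax theorem, a single $g$ makes it at least $M$ on all of $\mathcal C$.

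In particular, $\sum2^{a+b}g_{ab}\ge M$. We scale $g$ down to obtain equality. Then $m_{ab}=2^{a+b}g_{ab}/M$ is a probability vector, and
$$\sum m_{ab}\,x_{ab}\le1\quad\text{on }\mathcal C.\tag{A.6}$$

We evaluate (A.6) at a particular point. Take $\delta_b=\sum_a2^ag_{ab}$. With $m_a=\sum_bm_{ab}$, let $\rho\ge0$ maximise $\prod_{a:m_a>0}\rho_a^{m_a}$ subject to $\phi(\rho)\le\varepsilon$, as in Lozanovskii's factorisation [17]. First-order optimality gives $\sum_{a:m_a>0}m_a\rho'_a/\rho_a\le\phi(\rho')/\varepsilon$ for all $\rho'\ge0$. Hence
$$\phi(\rho\,\mathbb 1_{\mathcal G})\ge\varepsilon\sum_{a\in\mathcal G}m_a\qquad\text{for every }\mathcal G\subset\{0,\dots,A\}.\tag{A.7}$$

At this point $(\rho,\delta)\in\mathcal C$, set $g'_{ab}=g_{ab}$ for the pairs with $x_{ab}\le2$, and $g'_{ab}=0$ for all other $(a,b)$. Let $G_a=\sum_b2^bg'_{ab}$. By (A.6) and Markov's inequality, $\sum_a2^aG_a\ge M/2$. Moreover, $g'_{ab}>0$ implies
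$$\rho_a/3\le\ell_a\qquad\text{and}\qquad(\rho_a/3)^2/\ell_a\le\ell_{b+1}/\delta_b.\tag{A.8}$$

Take consecutive sets of coordinates $I_0,J_0,I_1,J_1,\dots$, with $|I_a|=|J_a|=2^a$. The last coordinate of $I_a$ is $p_a$, and that of $J_b$ is at most $p_{b+1}$.

For each $a$ with $G_a\ge8$, we apply Lemma 4.4 on the coordinates $I_a$ and $\bigcup_{b\le B}J_b$, with parameters $2^a$, $\ell_a$ and $\rho_a/3$. Each coordinate of $J_b$ receives the value $g'_{ab}$. The condition $2^ag'_{ab}\le2G_a$ holds because $a\le b+1$.

Let $T$ be the sum of the operators $y_x\otimes y_x$ over all these families. Its diagonal is at most $\ell_a$ on $I_a$. On $J_b$, by (A.8), it is at most
$$\sum_a2^ag'_{ab}(\rho_a/3)^2/\ell_a\le\ell_{b+1}.$$
Thus $T_{jj}\le\lambda_j$ for all $j$. Each vector has at most two non-zero coordinates, so that $T\preceq2\operatorname{diag}T$. The vectors $y_x/\sqrt2$ therefore define a pair in $\mathcal P(\lambda)$.

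Let $\nu$ have at most $n$ atoms, and set $E=T_\mu-T_\nu$. Let $\mathcal G$ be the set of $a$ such that $G_a\ge8$ and $\nu$ has at most $c_12^aG_a$ atoms in the $a$-th family. The other values of $a$ contribute at most $24n+n/c_1=M/4$ to $\sum_a2^aG_a$. Since $m_a\ge2^aG_a/M$, we get $\sum_{a\in\mathcal G}m_a\ge1/4$.

The rows $I_a$ of $E$ only involve the $a$-th family, so that
$$s_{\lceil c_12^a\rceil}(E)\ge c_1\rho_a/6\qquad(a\in\mathcal G).$$
With $L=\lceil2/c_1\rceil$, this gives $s_{\lceil i/L\rceil}(E)\ge c_1\rho_a/6$ for $a\in\mathcal G$ and $2^a\le i<2^{a+1}$. By {N.2} and (A.7),
$$\|E\|_\Phi\ge c_2\varepsilon,\qquad c_2=c_1/(24L).$$

*Step 4: conclusion.* For every $\varepsilon>\mathsf E/c_2$, the situation of Step 3 is impossible, so that (A.5) holds. Consequently,
$$\mathsf A^\Phi_{Cn}(\lambda)\le24\,\mathsf E/c_2+2C\min\{\Phi(\lambda),\ h\Phi(\mathbf 1_n)\}.$$
By Lemma 4.3, the right-hand side is at most $(24/c_2+12C)\,\mathsf E$. □

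*Proof of Corollary 5.1.* Fix $0<\eta\le\lambda_1$, and let $t_j$ be the $j$-th term of $N(\eta)$. Let $k$ be the largest index with $\lambda_k^2\ge k\eta^2$. Then $t_j=j$ for $j\le k$. For $j>k$, the maximum defining $t_j$ can be restricted to $i\le k+1$, so that $t_j$ is non-increasing there and at most $k+1$.

Setting $d_j=k+1$ for $j\le k$ and $d_j=t_j$ for $j>k$ thus gives an allocation of budget $n=\lceil2N(\eta)\rceil$. If $d_j<i\le j$, then $\lambda_i\lambda_j\le\eta^2d_j$. Also $t_j\ge\min\{1,\lambda_j/\eta\}$, which gives $\bar\lambda_n\le\eta$. Hence $\mathsf A^\Phi_n(\lambda)\le2\eta$.

Conversely, suppose that $\mathsf A^\Phi_n(\lambda)<\eta$ for some $n$. Then some allocation of budget $n$ satisfies $\lambda_i\lambda_j\le\eta^2d_j$ whenever $d_j<i\le j$; for $i>n$, this follows from the case $i=n$. Thus $t_j\le d_j$ for all $j$, and $N(\eta)\le n$.

We conclude by Theorem 3.2, taking $\eta=\varepsilon/80$ and $\eta=2\varepsilon/c$ respectively, since $1\le N(\eta)\le N(\eta/s)\le s^2N(\eta)$ for $s\ge1$. □

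*Proof of Corollary 5.2.* The announced orders are stable under $n\mapsto Cn$, so that it suffices to evaluate $\inf_d\|r(d)\|_q$ for large $n$. Below, $k$ runs over powers of two, and
$$\psi(k,m)=\min\{k^{-1/2}m^{-\alpha/2},\ k^{1/2-\alpha}m^{-1/2}\}.$$

Given an allocation and $k\le n/2$, let $j\ge2k$ be minimal with $d_j<k$. If $j=2k$, set $m_k=kd_{2k}$. Otherwise, set $m_k=k(j-1)=k\,\#\{l\mid d_l\ge k\}$. Then $\sum_km_k\le3n$, and $r_i\ge2^{-\alpha}\psi(k,m_k)$ for $k\le i<2k$.

Conversely, given $m_k>0$ for $k\le n$, set $J_k=\max\{k,m_k/k\}$ and
$$d_j=\sum_k\frac{2m_k}{J_k}\min\{1,(J_k/j)^\alpha\}.$$
Then $\sum_jd_j\le\frac{2\alpha}{\alpha-1}\sum_km_k$. For $k\le i<2k$, the conditions $d_j<i\le j$ force $j\ge J_k$. Hence $r_i\le\bar\lambda_n+\psi(k,m_k)$.

The term $\bar\lambda_n$ contributes the order $n^{1/q-\alpha}=F(n,n)$, where $F(k,m)=k^{1/q}\psi(k,m)$. It remains to minimise the $\ell^q$ norm of $(F(k,m_k))_k$ under a total budget of order $n$.

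The function $F(\cdot,n)$ is a power with exponent $\frac1q-\frac12$ on $[1,\sqrt n]$, and with exponent $\frac1q+\frac12-\alpha$ on $[\sqrt n,n]$. Moreover, $F(k,m)\le F(k,\theta m)\le\theta^{-\alpha/2}F(k,m)$ for $0<\theta\le1$.

If neither exponent vanishes, $F(k,n)$ decays geometrically along the powers of two away from its maximum, which lies at $1$, $\sqrt n$ or $n$. Budgets $m_k$ decaying away from that point at a sufficiently slow geometric rate show that the optimum has the order of this maximum. This gives the first, third and fifth cases.

If one exponent vanishes, $F(\cdot,n)$ is maximal on a range of about $\frac12\log_2n$ scales. A fixed proportion of them must have $m_k=O(n/\log n)$, and equal budgets attain the resulting bound. The optimum has order $(\log n)^{1/2}(n/\log n)^{-\alpha/2}$ or $(\log n)^{1/q}(n/\log n)^{-1/2}$, which gives the two remaining cases. □

*Proof of Theorem 5.3.* Set $k=\lceil n^{(\alpha-1)/(2\alpha-1)}\rceil$, $m=\lceil n^{\alpha/(2\alpha-1)}\rceil$ and $\beta=m^{-\alpha}/3$. For large $n$, we have $4k\le m\le n$. In an orthonormal basis ordered as $u_0,\dots,u_k,v_1,\dots,v_m,v'_1,\dots,v'_{n-k}$, consider the vectors
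$$\text{(I) }\ n^{-1/2}u_0+n^{-\alpha/2}v'_l,\qquad\text{(II) }\ \sqrt\beta\,u_i+\sqrt{\beta/k}\,v_j,\qquad\text{(III) }\ \sqrt{m\beta}\,u_i,$$
with $1\le l\le n-k$, $1\le i\le k$ and $1\le j\le m$.

The $j$-th diagonal entry of $T_\mu$ is at most $4^\alpha j^{-\alpha}$, and $T_\mu\preceq2\operatorname{diag}T_\mu$. Dividing the kernel by $2\cdot4^\alpha$ thus gives a pair in $\mathcal P(\lambda)$; we omit this factor. Notice that $\beta^2/k\le Y/9$, where $Y=n^{-1-\alpha}$.

The $n$-point measure with weight $1$ on (I) and weight $2$ on (III) has SKD $3m\beta^2$. Now consider a support of size at most $n$ containing $s$ vectors of types (II) and (III), with weights $w_{ij}$ on type (II). At least $s-k$ vectors of type (I) are omitted. For any weights on this support, the SKD is therefore at least
$$2Y(s-k)+\frac{2\beta^2}k\sum_{i,j}(1-w_{ij})^2+\beta^2\sum_j\Big(1-\frac1k\sum_iw_{ij}\Big)^2.$$
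Expanding the squares and using $2w^2-6w\ge-9/2$, we bound this from below by
$$2Y(s-k)+3m\beta^2+\frac{\beta^2}k\sum_{i,j}(2w_{ij}^2-6w_{ij})\ \ge\ 3m\beta^2+2Y(s-k)-Ys/2.$$
Every conic-SKD minimiser thus has $s\le4k/3$.

The span of the $v_j$ then contains a subspace of dimension at least $m/2$ that is orthogonal to all selected vectors. The compression of $T_\mu$ to this subspace is $\beta I$. Hence (5.1) is at least $m\beta^2/2$, which is of order $n^{-\alpha}$. □

## References

[1] Source paper: preprint on the squared-kernel discrepancy, the conic SKD and affine restrictions for the Nyström approximation of integral operators.

[2] B. Gauthier and J. A. K. Suykens, Optimal quadrature-sparsification for integral operator approximation, *SIAM J. Sci. Comput.* 40 (2018).

[3] M. Hutchings and B. Gauthier, Energy-based sequential sampling for low-rank PSD-matrix approximation, *SIAM J. Math. Data Sci.* 6 (2024).

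[4] P. Drineas, R. Kannan and M. W. Mahoney, Fast Monte Carlo algorithms for matrices I, *SIAM J. Comput.* 36 (2006).

[5] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[6] M. B. Cohen, J. Nelson and D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, arXiv:1507.02268.

[7] M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* 63 (2023).

[8] D. Krieg and J. Vybíral, New lower bounds for the integration of periodic functions, *J. Fourier Anal. Appl.* 29 (2023).

[9] S. Neumayer, M. Schäfer and T. Ullrich, Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699.

[10] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.

[11] V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, SODA 2020.

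[12] L. C. Lau, R. Wang and H. Zhou, Spectral sparsification by deterministic discrepancy walk, arXiv:2408.06146.

[13] O. Friedland, Variational sparsification, functional Helly theorems, and distance to the cube, arXiv:2610.36917.

[14] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, *Blätter der DGVFM* 3 (1957).

[15] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968).

[16] N. Alon, P. Frankl and V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, FOCS 1985.

[17] G. Ya. Lozanovskii, On some Banach lattices, *Siberian Math. J.* 10 (1969).
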